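\documentclass[twoside,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{question}{Question}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\FrakA}{\mathfrak{A}}
\newcommand{\FrakB}{\mathfrak{B}}
\newcommand{\FrakD}{\mathfrak{D}}
\newcommand{\FrakH}{\mathfrak{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\InfEx}{\mathbf{InfEx}_{\cong}}
\newcommand{\TxtEx}{\mathbf{TxtEx}}
\newcommand{\Orc}[1]{#1\mbox{-}\InfEx}
\newcommand{\Team}[1]{[#1]\InfEx}
\newcommand{\Prob}[1]{\langle #1\rangle\InfEx}
\newcommand{\zj}{\mathbf{0'}}
\newcommand{\zjj}{\mathbf{0''}}
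\newcommand{\pair}[1]{\langle #1 \rangle}
\newcommand{\set}[1]{\{#1\}}

\title[Learning Equivalence Structures by Majority Vote]{Limit Learning Equivalence Structures\\ by Majority Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fokina, K\"otzing and San Mauro related the learning of equivalence structures up to isomorphism to the learning of languages from text, by mapping each structure to a set of languages. We show that, with conjectures drawn from a standard enumeration of the computable equivalence structures, no such map preserves and reflects learnability by computable learners. The reason is that majority vote fails. We construct a family that is learnable with every success probability below $1$, and relative to almost every oracle, but neither by a $\zj$-computable learner nor by any finite team of computable learners.

For structures with no infinite classes we prove matching upper bounds. Above success ratio $2/3$, the power of a team depends only on the number of members that may fail, and it strictly increases with this number. For $2/3<p<1$, an oracle $X$ can replace all learners with success probability $p$ exactly when $X'$ computes a function that is diagonally noncomputable relative to $\zjj$. For $1/2<p\leq 2/3$, the exact condition is that $X$ is in addition high.
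\end{abstract}

\maketitle

\section{Introduction}

Suppose that four learners watch an equivalence relation on the natural numbers being revealed, and that each of them tries to name its isomorphism type in the limit. We are promised that at least three succeed. Can the four be merged into one successful learner? If the target were a c.e.\ language, this would be easy: follow the three learners that have kept their conjectures the longest, and conjecture the set of words accepted by two of them. For equivalence structures one would expect to vote in the same way, on the number of classes of each size. We show that no method of merging works, and we determine what can be done instead.

The setting is learning in the limit, which goes back to Gold~\cite{Gold}. Fokina, K\"otzing and San Mauro~\cite{FKS} adapted it to equivalence structures. Under their criterion $\InfEx$, a learner receives positive and negative data about a structure and has to converge to an index of a computable copy. Two of their conclusions are our starting point, and both concern learners of unrestricted complexity. First, a finite family is learnable as soon as each pair of its members is~\cite[Corollary~3.4]{FKS}. Second, learning equivalence structures can be viewed as a part of learning languages from text ($\TxtEx$): they assign to each structure a set of languages, with the aim that a family be learnable exactly when the union of its sets is~\cite[Theorem~5.2]{FKS}. The same paper also studies effective learners, so one would like to have effective versions of both statements.

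Later, Bazhenov, Fokina and San Mauro~\cite{BFS} characterized the learnable families of arbitrary structures by infinitary $\Sigma_2$ sentences. Bazhenov and San Mauro~\cite{BS} proved that $\zj$ suffices for finite learnable families of computable structures, while computable learners do not. Further criteria are classified in~\cite{BCJSS}, and questions of uniformity are treated in~\cite{CR}. We know of no earlier work on teams or probabilistic learners in this framework. In the classical settings, a sufficiently reliable team is no better than one learner. For computable functions, Pitt~\cite{Pitt} and Pitt and Smith~\cite{PS} showed that a success probability, or success ratio, above $1/2$ adds no power. For languages the critical ratio is $2/3$; see Jain and Sharma~\cite{JS95,JS96}.

\smallskip

The following example shows informally why equivalence structures are different.

\begin{example}\label{ex:idea}
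We are asked to build a computable structure with infinitely many classes of each finite size, except for at most one forbidden size, and with no infinite classes. The forbidden size is specified by a $\Pi^0_2$ condition. We will have to create classes whose size later looks forbidden, and our only remedy is to enlarge them to a size that we trust. If $n$ builders trust pairwise disjoint infinite sets of sizes, at most one of them fails. A single builder can be defeated by forbidding the final size of one of its own classes.
\end{example}

In Section~\ref{sec:example} we turn this idea into a family $\FrakD$ of computable equivalence structures with no infinite classes. It is learnable with probability $1-\varepsilon$ for every $\varepsilon>0$, and it is learnable relative to almost every oracle. Yet no $\zj$-computable learner learns it. Nor does any finite team of computable learners, even if only one member has to succeed (Theorem~\ref{thm:example}). Here and below, conjectures refer to an enumeration of the computable equivalence structures with the usual translation property, stated in Section~\ref{sec:prelim}.

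The example limits both statements from~\cite{FKS}. For every $n\geq2$ there are $n$ families such that the union of any $n-1$ is computably learnable, while the union of all $n$ is not (Corollary~\ref{cor:unions}). For unrestricted learners, checking the unions of two is enough. It follows that no assignment of sets of languages to structures, however noneffective, translates computable $\InfEx$-learnability into computable $\TxtEx$-learnability and back. The same holds for $\zj$-computable learners (Theorem~\ref{thm:languages}).

For structures with no infinite classes, the example is as strong as possible. Suppose that we have more than $2k$ conjectures, of which at most $k$ are wrong. We cannot compute a correct one, but we can compute \emph{infinitely many} conjectures of which still at most $k$ are wrong (Theorem~\ref{thm:amalgam}). As a result, teams with success ratio above $2/3$ are ordered by the number of permitted failures alone (Theorem~\ref{thm:teams}).

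\begin{example}
On structures with no infinite classes, teams in which $3$ of $4$ computable learners succeed learn the same families as teams in which $999$ of $1000$ succeed. Both learn more than a single computable learner, and less than teams in which $998$ of $1000$ succeed.
\end{example}

Finally, we find the oracles that can take the place of a coin. Let $\J$ be the class of all $X$ such that $X'$ computes a function that is diagonally noncomputable relative to $\zjj$. Consider the families with no infinite classes that are learnable with probability $p$. By Theorem~\ref{thm:price}, each of them has an $X$-computable learner exactly under the following condition.
\[
\begin{array}{c|l}
\text{success probability} & \text{condition on } X\\ \hline
p=1 & \text{none}\\
2/3<p<1 & X\in\J\\
1/2<p\leq 2/3 & X\in\J \text{ and } X'\geq_T\zjj\\
0<p\leq 1/2 & \text{no } X \text{ suffices}
\end{array}
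\]
Thus $\zjj$, the bound given in~\cite{FKS} for uniformly enumerable families, works for every $p>1/2$, and $\zj$ works for no $p<1$.

We borrow several ideas. Following one growing class in order to diagonalize is the method by which Khoussainov, Nies and Shore~\cite{KNS} obtain a $\Delta^0_2$ set that is not the range of a limitwise monotonic function. Calvert, Cenzer, Harizanov and Morozov~\cite{CCHM} use such functions to dispose of unwanted equivalence classes. Locking arguments are due to Blum and Blum~\cite{BB}; for structures see~\cite{MO,FKS}. The versions we need are proved in the appendix.

\section{Learning of Structures with Oracles, Teams and Coins}\label{sec:prelim}

A \emph{structure} is an equivalence structure with domain $\omega$. A \emph{finite structure} has domain $\set{0,\dots,s-1}$ for some $s$, and $\A[s]$ is the restriction of $\A$ to this set. A \emph{copy} of $\A$ is any structure isomorphic to $\A$, computable or not. \emph{Throughout, a family is a set of computably presentable structures with no infinite classes.}

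As in~\cite{FKS}, we fix a uniformly computable sequence $(\M_b)_{b\in\omega}$ of structures that contains a copy of every computable structure. A conjecture $b$ is \emph{correct} for $\A$ if $\M_b\cong\A$. The structures $\M_b$ may have infinite classes. We assume that the enumeration is \emph{standard}: for every uniformly computable sequence $(\C_i)_{i\in\omega}$ of structures, each with infinitely many classes, there is a computable $f$ with $\M_{f(i)}\cong\C_i$ for all $i$.

Standard enumerations exist. Let the odd indices list the types with finitely many classes. To build $\M_{2e}$, add a spare singleton at each stage, and copy the structure described by program $e$ one element at a time, for as long as the description is consistent. Whenever an element opens a new class, represent it by the least unused spare singleton. If the program describes a structure with infinitely many classes, all spare singletons get used. Some such assumption is needed: in a Friedberg enumeration~\cite{DMN} one could vote on the indices themselves.

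A \emph{learner} is a total function $M$ from finite structures to conjectures. It \emph{succeeds} on $\C$ if the sequence $M(\C[s])$ converges to a conjecture that is correct for $\C$. It \emph{learns} $\A$ if it succeeds on every copy of $\A$. In~\cite{FKS} the data may come in any order. This makes no difference to the notions below, since a learner can wait until it knows all of $\C[s]$.

\begin{definition}
Let $\FrakA$ be a family, $X$ an oracle, $1\leq m\leq n$, and $0<p\leq 1$.
\begin{enumerate}
\item $\FrakA\in\Orc{X}$ if some $X$-computable learner learns every member of $\FrakA$.
\item $\FrakA\in\Team{m,n}$ if there are $n$ computable learners such that, on each copy of each member of $\FrakA$, at least $m$ of them succeed.
\item A \emph{probabilistic learner} is a computable learner that receives, together with $\C[s]$, the first $s$ bits of an infinite sequence of fair coin tosses. We write $\FrakA\in\Prob{p}$ if some probabilistic learner succeeds with probability at least $p$ on each copy of each member of $\FrakA$.
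\end{enumerate}
\end{definition}

\subsection{Notation and Basic Tools}

We use a computable pairing bijection with $\pair{x,y}\geq x,y$. A nondecreasing unbounded sequence has limit $\omega$. Every $\Sigma^0_2$ statement has, uniformly, a \emph{counter}: a computable nondecreasing sequence whose limit is finite exactly when the statement is true. Taking as witness the first stage at which the counter has its final value, we can write the statement as $\exists w\,\psi(w)$, where $\psi$ is $\Pi^0_1$ and holds for at most one $w$.

For a nonempty set $S$ of positive integers, $\E(S)$ is the structure with infinitely many classes of each size in $S$ and no other classes. The next lemma is well known; compare~\cite{CCHM}.

\begin{lemma}\label{lem:ES}
From a $\Sigma^0_2$ index of $S$ and a computable index of an infinite set $R\subseteq S$, one can compute a correct conjecture for $\E(S)$.
\end{lemma}

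\begin{proof}
Write $z\in S$ as $\exists w\,\psi(z,w)$ with $\psi\in\Pi^0_1$. For each $z\geq1$ and each $w$, create infinitely many classes of size $z$. If $\psi(z,w)$ is refuted, enlarge each of these classes to the least size in $R$ above $z$.
\end{proof}

For $t\geq1$, put $h_b(t,s)=t$ if $\M_b[s]$ has no class of size at least $t$. Otherwise, let $h_b(t,s)$ be the size in $\M_b[s]$ of the class that was the first to reach size $t$. This function is computable and nondecreasing in $s$. Its limit $h_b(t)$ satisfies $t\leq h_b(t)\leq\omega$, and for $z\in\omega$ the relation $h_b(t)=z$ is $\Delta^0_2$. If $\M_b$ has no infinite classes, then $h_b(t)$ is finite. If $\M_b$ has a class of size at least $t$, then it has one of size exactly $h_b(t)$.

A total function $f$ is \emph{diagonally noncomputable relative to $\zjj$} if $f(e)\neq\varphi^{\zjj}_e(e)$ whenever the latter is defined. Recall that $X\in\J$ if $X'$ computes such a function. Clearly $\zjj\in\J$ and $\zj\notin\J$. We need two familiar facts; see~\cite{DH} for background.

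\begin{lemma}\label{lem:DNC}
The following hold.
\begin{enumerate}
\item Almost every $X$ belongs to $\J$.
\item If $X\in\J$, then a total $X'$-computable function, given $k$ and an index of a $\Sigma^0_3$ set $V$, returns a number that is outside $V$ whenever $|V|\leq k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Read $f(e)$ from a fresh block of $e+1$ bits of $X$. By the Borel--Cantelli lemma, almost surely $f(e)=\varphi^{\zjj}_e(e)$ for only finitely many $e$. Change $f$ at these places.

(2) Let $f\leq_T X'$ witness $X\in\J$. Identify $\omega$ with $\omega^{k+1}$, and enumerate $V$ using $\zjj$. For $0\leq q\leq k$, let $u_q$ be an oracle program that waits for the $q$-th element of this enumeration and outputs its $q$-th coordinate. Return $(f(u_0),\dots,f(u_k))$.
\end{proof}

\section{Separating Majorities from Single Learners}\label{sec:example}

\begin{thm}\label{thm:example}
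There are families $\FrakD_1,\FrakD_2,\dots$ of structures with no infinite classes, with union $\FrakD$, such that the following hold for every $k\geq1$.
\begin{enumerate}
\item For $1\leq m\leq n$, we have $\FrakD_k\in\Team{m,n}$ if and only if $n-m\geq k$. In particular, no finite team of computable learners learns $\FrakD$.
\item $\FrakD\in\Prob{p}$ for every $p<1$.
\item For every oracle $X$,
\[
\FrakD_k\in\Orc{X}\ \Leftrightarrow\ \FrakD\in\Orc{X}\ \Leftrightarrow\ X\in\J.
\]
\end{enumerate}
\end{thm}

\begin{proof}
We define one structure $\A_{k,e}$ for each $k\geq1$ and $e\in\omega$.

\subsubsection*{Informal strategy}
The structure $\A_{k,e}$ has just one odd class size, which reveals $k$ and $e$. So it is easy to tell the members of $\FrakD$ apart, and the whole difficulty lies in producing an index. All even sizes occur, with at most $k$ exceptions. These are chosen, as in Example~\ref{ex:idea}, to refute $k$ conjectures named by $\varphi^{\zjj}_e(e)$. The convergence of that computation is a $\Sigma^0_3$ event, whereas the set of exceptions must be $\Pi^0_2$. We save a quantifier by making each exception larger than a witness for the convergence.

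\subsubsection*{The construction}
There are a $\Pi^0_2$ predicate $P(e,t)$ and a computable function $v$ with the following properties. If $\varphi^{\zjj}_e(e)$ diverges, no $t$ satisfies $P(e,t)$. If it converges, exactly one $t$ does, and $v(t)=\varphi^{\zjj}_e(e)$ for this $t$. Indeed, let $t$ code a halting computation together with the least $\Sigma^0_2$ witness for each oracle query that is answered positively. Let $P(e,t)$ say that this is a computation of program $e$ on input $e$, and that all answers and witnesses are right.

Fix $k$ and $e$, and let $c=2\pair{k,e}+1$. Using a computable bijection of $\omega$ with $\omega^k$, read $v(t)$ as a tuple $(v_1(t),\dots,v_k(t))$. Define
\[
D_{k,e}=\set{z\in\omega : (\exists t)\,[P(e,t)\wedge(\exists q\in\set{1,\dots,k})\ h_{v_q(t)}(t+c+1)=z]}.
\]
This set has at most $k$ elements. Any $t$ that puts $z$ into it satisfies $t<z$, so both quantifiers are bounded, and $D_{k,e}$ is $\Pi^0_2$ uniformly in $k$ and $e$. Hence the sets
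\[
S_{k,e}=\set{c}\cup(\set{2,4,6,\dots}\setminus D_{k,e})
\]
are uniformly $\Sigma^0_2$. Let $\A_{k,e}=\E(S_{k,e})$ and $\FrakD_k=\set{\A_{k,e}:e\in\omega}$. Each $\A_{k,e}$ is computably presentable, since $D_{k,e}$ is finite.

\subsubsection*{The verification}
Both lower bounds rest on the following fact:
\begin{equation}\label{eq:diag}
\text{if $\varphi^{\zjj}_e(e)$ codes $(b_1,\dots,b_k)$, then no $b_q$ is correct for $\A_{k,e}$.}
\end{equation}
Suppose that $b_q$ is correct. Take $t$ with $P(e,t)$, and let $z=h_{b_q}(t+c+1)$. The classes of $\M_{b_q}$ are finite and of unbounded size, so $z$ is one of their sizes. Thus $z\in S_{k,e}$. But $z>c$ and $z\in D_{k,e}$, which is a contradiction.

We first prove the positive statements. Split the positive even numbers into the infinite sets $R_j=\set{2\pair{j,u}+2:u\in\omega}$. By Lemma~\ref{lem:ES} we can compute a correct conjecture $a(k,e,j)$ for $\E(S_{k,e}\cup R_j)$. It is correct for $\A_{k,e}$ unless $j$ lies in
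\[
V_{k,e}=\set{j:R_j\cap D_{k,e}\neq\emptyset}.
\]
These sets are uniformly $\Sigma^0_3$, and $|V_{k,e}|\leq k$. On a copy $\C$ of $\A_{k,e}$, a computable learner can find $k$ and $e$ in the limit. It takes the least element whose class in $\C[s]$ has odd size, and decodes that size. The guesses converge because all classes are finite.

Let $M_j$ be the learner that outputs $a(k,e,j)$ for its current guess $(k,e)$. At most $k$ of the learners $M_j$ fail on copies of $\A_{k,e}$, so $\FrakD_k\in\Team{m,n}$ whenever $n-m\geq k$. For (2), fix $l$ with $2^{-l}\leq1-p$, and read $j$ from the first $k+l$ coin tosses. The probability that $j\in V_{k,e}$ is at most $k2^{-k-l}\leq 1-p$. If $X\in\J$, then by Lemma~\ref{lem:DNC} the jump $X'$ computes some $j\notin V_{k,e}$ from $(k,e)$. A learner that uses an $X$-computable approximation to this $j$ shows $\FrakD\in\Orc{X}$.

For the lower bounds we use Lemma~\ref{lem:lock}. Being an $S_{k,e}$-structure, in the sense of that lemma, is a $\Sigma^0_2$ property. Locking an $X$-computable learner is $\Pi^0_1$ in $X$.

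Suppose that an $X$-computable $M$ learns all members of $\FrakD_k$. Given $e$, the oracle $X'$ can find an $S_{k,e}$-structure $F$ that locks $M$. Then $M(F)$ is correct for $\A_{k,e}$. Let $f(e)$ code the $k$-tuple $(M(F),\dots,M(F))$. By~\eqref{eq:diag}, $f$ witnesses $X\in\J$. This completes (3).

Finally, suppose that a team witnesses $\FrakD_k\in\Team{m,n}$ with $n-m<k$. Whether some $S_{k,e}$-structure locks at least $i$ members is a $\Sigma^0_2$ question. So, given $e$, the oracle $\zjj$ can find an $S_{k,e}$-structure $F$ that locks as many members as possible. By Lemma~\ref{lem:lock}, there is a copy of $\A_{k,e}$ on which the locked members converge to their conjectures on $F$ and all other members diverge. Hence at least one locked member is correct on $F$, and fewer than $k$ are incorrect. Let $f(e)$ code the conjectures of $k$ distinct locked members; if fewer than $k$ are locked, take all of them and pad by repetition. This tuple contains a correct conjecture for $\A_{k,e}$. The function $f$ is total and $\zjj$-computable, so $f=\varphi^{\zjj}_e$ for some $e$. This contradicts~\eqref{eq:diag}.
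\end{proof}

The family $\FrakD$ is not uniformly enumerable, since a computable learner could then look up the odd class size in the enumeration. So Theorem~\ref{thm:example} does not bear on the question about $\zj$ that is asked in~\cite{FKS}.

Aps\={\i}tis, Freivalds, Simanovskis and Smotrovs~\cite{AFSS} study the least $n$ such that a union of $n$ classes is learnable whenever all unions of $n-1$ of them are. They find such an $n$ for a range of classical criteria. For computable learners of equivalence structures there is none.

\begin{corollary}\label{cor:unions}
For every $n\geq2$, the family $\FrakD_1$ is a union of $n$ subfamilies such that any $n-1$ of them have a computably learnable union. The family $\FrakD_1$ itself has no $\zj$-computable learner.
\end{corollary}

\begin{proof}
For $j<n$, put $\A_{1,e}$ into $\FrakB_j$ if $V_{1,e}=\set{j}$. Put all remaining members of $\FrakD_1$ into $\FrakB_0$. The learner $M_j$ from the previous proof learns every member of $\FrakD_1\setminus\FrakB_j$. The last claim holds because $\zj\notin\J$.
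\end{proof}

\section{Characterizing Learning by Majority}\label{sec:majority}

A majority of correct conjectures cannot be turned into one correct conjecture. Our main technical result is that its errors can be spread over infinitely many conjectures without becoming more numerous.

\begin{thm}\label{thm:amalgam}
From a list $L=(b_1,\dots,b_n)$ and a number $k<n/2$, one can compute conjectures $g(L,k,r)$ for all $r\in\omega$, and a $\Sigma^0_3$ index of a set $V(L,k)$, with the following property. If $\A$ has no infinite classes and at most $k$ entries of $L$ are incorrect for $\A$, then $|V(L,k)|\leq k$, and $g(L,k,r)$ is correct for $\A$ for every $r\notin V(L,k)$.
\end{thm}

\begin{proof}
We build structures $\B_r$ with infinitely many classes, computably in $L$, $k$ and $r$. The construction makes sense for all inputs, so it yields $g$. For the verification, fix $\A$ as in the statement. Call a position $j\in\set{1,\dots,n}$ \emph{good} if $b_j$ is correct for $\A$.

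For $z\geq1$, let $a(z)\leq\omega$ be the number of classes of $\A$ of size $z$, and let $N(z)\leq\omega$ be the number of size at least $z$. Let $\mu\leq\omega$ be the supremum of the class sizes. We have $a(z)\geq c$ exactly when, for at least $k+1$ positions $j$, the structure $\M_{b_j}$ has at least $c$ classes of size $z$. This is a $\Sigma^0_2$ condition, and the construction uses it in place of ``$a(z)\geq c$''. Let $W(z,s)$ be a counter for ``$a(z)\geq1$''. Further, count the classes of size at least $z$ in each $\M_{b_j}[s]$, and let $N(z,s)$ be the $(k+1)$-th largest of these $n$ numbers. It lies between the least and the greatest count at a good position. So $N(z,s)$ is computable, nondecreasing in $s$, and has limit $N(z)$.

\subsubsection*{Informal strategy}
The vote tells us in a $\Sigma^0_2$ way which classes to build. We also need sizes $z_0<z_1<\cdots$ to which mistaken classes can be enlarged. Each $z_i$ is borrowed from one of the $\M_{b_j}$, and position $j$ cannot lend again until the vote confirms that $z_i$ occurs in $\A$. Hence each wrong entry contributes at most one wrong size. To avoid following an infinite class of a wrong entry, we ask $k+1$ positions at once and take the least offer. Every $z_i$ is used by only one $\B_r$, so at most $k$ of the $\B_r$ are spoiled. If $\mu$ is finite, almost all $z_i$ are too large. We deal with this by allowing a class to grow only while the numbers $N(z,s)$ leave room for it.

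\subsubsection*{The construction}
\emph{Step 1: borrowed sizes.} We define $J_i(s)$, $t_i(s)$, $z_i(s)$ and $j_i(s)$ by recursion on $s$ and, for fixed $s$, on $i$. By convention $z_{-1}(s)=z_i(-1)=0$. The \emph{debt} of position $j$ is
\[
d_{i,j}(s)=\max\bigl(\set{0}\cup\set{W(z_l(s),s): l<i \text{ and } j_l(s)=j}\bigr).
\]
Let $J_i(s)$ consist of the $k+1$ positions with the smallest debts, ties being broken in favor of smaller positions. If $s>0$, $J_i(s)=J_i(s-1)$ and $t_i(s-1)>z_{i-1}(s)$, let $t_i(s)=t_i(s-1)$. Otherwise let
\[
t_i(s)=1+\max\set{z_i(s-1),z_{i-1}(s)}.
\]
Finally, put
\[
z_i(s)=\min\set{h_{b_j}(t_i(s),s): j\in J_i(s)},
\]
and let $j_i(s)$ be the least $j\in J_i(s)$ attaining this minimum.

Then $z_i(s)$ is nondecreasing in $s$ and strictly increasing in $i$, and $z_i(s)>i$. Let $z_i\leq\omega$ be its limit. If $z_i$ is finite, then $z_l<z_i$ for all $l<i$. Call $i$ \emph{faulty} if $z_i<\mu$ and $a(z_i)=0$, and let
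\[
V(L,k)=\set{r:\pair{r,i}\text{ is faulty for some } i}.
\]
For finite $z$, the condition $z_i=z$ is $\Delta^0_2$, the condition $a(z)=0$ is $\Pi^0_2$, and $z<\mu$ means $(\exists s)\,N(z+1,s)>0$. This gives a $\Sigma^0_3$ index of $V(L,k)$.

\smallskip
\emph{Step 2: targets.} Fix $r$, and let $Y$ be the set of finite values among the $z_{\pair{r,i}}$, $i\in\omega$. The set $Y$ is $\Delta^0_2$, because $z_{\pair{r,i}}>i$. So, for $z,c\geq1$, the condition
\[
a(z)\geq c\ \wedge\ \neg(c=1\wedge z\in Y)
\]
is $\Sigma^0_2$. Write it as $\exists w\,\psi(z,c,w)$, with $\psi\in\Pi^0_1$ and at most one witness $w$. A \emph{request} is a code $q\geq z$ for a triple $(z,c,w)$, and $z$ is its \emph{size}. If $\psi(z,c,w)$ is first refuted at stage $u$, we say that $q$ is \emph{cancelled} at stage $u$ and \emph{reserves} the number $\pair{q,u}$. The set of reserved numbers is computable.

There is one \emph{task} for each request and one for each unreserved number. At stage $s$, the \emph{target} of an unreserved number $i$ is $z_{\pair{r,i}}(s)$. The target of a request is its size until it is cancelled. From then on it is $z_{\pair{r,i}}(s)$, where $i$ is the number that the request reserves. This exceeds the size of the request, so targets never decrease. Number the tasks by $y\in\omega$. Let $T(y,s)$ be the target of task $y$ at stage $s$, and let $T(y)\leq\omega$ be its limit.

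\smallskip
\emph{Step 3: the structure $\B_r$.} At stage $s$, create a singleton class $C_s$. Then go through $y=0,\dots,s$ in this order. Let $z$ be the current size of $C_y$. Add one new element to $C_y$ if $z<T(y,s)$ and there are currently fewer than $N(z+1,s)$ classes of size at least $z+1$. New elements are always the least unused natural numbers.

\subsubsection*{The verification}
\emph{Claim 1. Suppose that $z_l<\mu$ for all $l<i$. Then $J_i(s)$, $t_i(s)$, $z_i(s)$ and $j_i(s)$ are eventually constant. If $j_i$ denotes the final value of $j_i(s)$, then $a(z_l)\geq1$ for each $l<i$ with $j_l=j_i$. If moreover $z_i<\mu$ and $j_i$ is good, then $a(z_i)\geq1$.}

We use induction on $i$. For large $s$, all parameters with index below $i$ have settled. From then on each debt $d_{i,j}(s)$ is nondecreasing, and it is bounded exactly when $a(z_l)\geq1$ for all $l<i$ with $j_l=j$. By the induction hypothesis every good position has bounded debt, and there are at least $k+1$ good positions. So $J_i(s)$ settles on a set $J_i$ of positions with bounded debt. After that, $t_i(s)$ settles on some $t_i$. The set $J_i$ contains a good position $j$, for which $h_{b_j}(t_i)$ is finite. Hence $z_i$ is finite, $j_i(s)$ settles on some $j_i\in J_i$, and $z_i=h_{b_{j_i}}(t_i)$. The second assertion holds since $j_i$ has bounded debt. If $j_i$ is good and $z_i<\mu$, then $t_i<\mu$. So $\M_{b_{j_i}}$ has a class of size at least $t_i$, and therefore one of size $z_i$. This proves the claim.

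Claim~1 applies to every faulty $i$. It shows that $j_i$ is not good, and that $j_l\neq j_i$ for every faulty $l<i$. Thus at most $k$ numbers are faulty, and $|V(L,k)|\leq k$. It also shows that all $z_i$ are finite if $\mu=\omega$. From now on, let $r\notin V(L,k)$.

\smallskip
\emph{Claim 2. For $1\leq z<\mu$, exactly $a(z)$ tasks $y$ have $T(y)=z$. If $\mu=\omega$, then every $T(y)$ is finite. If $\mu<\omega$, then $T(y)\geq\mu$ for infinitely many $y$.}

The limit targets are the sizes of the requests that are never cancelled, together with one occurrence of $z_{\pair{r,i}}$ for each $i$. Let $z<\mu$. If $z\notin Y$, then exactly $a(z)$ requests of size $z$ survive. If $z\in Y$, then $z=z_{\pair{r,i}}$ for a unique $i$, and $a(z)\geq1$ because $\pair{r,i}$ is not faulty. This occurrence makes up for the missing request with $c=1$. The other two assertions follow from Claim~1 and from $z_{\pair{r,i}}>i$.

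\smallskip
Let $\ell(y)$ be the final size of $C_y$, and let $N'(z)$ be the number of classes of $\B_r$ of size at least $z$. Step~3 ensures $\ell(y)\leq T(y)$ and $N'(z)\leq N(z)$; note that $N(1)=\omega$. In particular $\ell(y)\leq\mu$, and so by Claim~2 every $\ell(y)$ is finite.

\smallskip
\emph{Claim 3. If $\ell(y)=z<T(y)$, then $N'(z+1)=N(z+1)<\omega$.}

At every large enough stage $s$, the class $C_y$ has size $z<T(y,s)$, and no $C_x$ with $x<y$ grows from size $z$ to size $z+1$. When $y$ has its turn at such a stage, the number of classes of size at least $z+1$ is what it was after stage $s-1$. So it is at most $N(z+1,s-1)$. Since $C_y$ does not grow, it is also at least $N(z+1,s)$. The three numbers are therefore equal for all large $s$, and the claim follows.

\smallskip
If $\mu=\omega$, then $N(z)=\omega$ for all $z$. Claim~3 gives $\ell=T$, and Claim~2 gives $\B_r\cong\A$.

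Now let $\mu<\omega$, and let $m\leq\mu$ be greatest with $N(m)=\omega$. By Claim~3, $\ell(y)\geq\min\set{T(y),m}$ for all $y$. So for $z<m$ we have $\ell(y)=z$ if and only if $T(y)=z$, and $\B_r$ has $a(z)$ classes of size $z$. Also $N'(m)=\omega=N(m)$, by Claim~2. We show by induction that $N'(z+1)=N(z+1)$ for all $z\geq m$. As these numbers are finite, it follows that $\B_r$ has $a(z)$ classes of each size $z\geq m$ too.

Suppose that $z\geq m$ and $N'(z)=N(z)$, but $N'(z+1)<N(z+1)$. Then $z<\mu$. By Claim~3, $\ell(y)=z$ implies $T(y)=z$. If $z=m$, then each of the infinitely many $y$ with $T(y)\geq\mu$ has $\ell(y)>m$. This is impossible, because $N'(m+1)$ is finite. If $z>m$, then the number of $y$ with $\ell(y)=z$ is
\[
N'(z)-N'(z+1)>N(z)-N(z+1)=a(z),
\]
which contradicts Claim~2. Hence $\B_r\cong\A$.
\end{proof}

\begin{definition}
A \emph{majority learner} for $\FrakA$ maps finite structures to nonempty finite lists of conjectures. On every copy of every $\A\in\FrakA$, it must converge to a list in which more than half of the entries are correct for $\A$.
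\end{definition}

For a list $L$ of length $n$, write $g(L,r)$ and $V(L)$ for the objects from Theorem~\ref{thm:amalgam} with $k=\lfloor(n-1)/2\rfloor$.

\begin{lemma}\label{lem:single}
Let $X\in\J$. If a family $\FrakA$ with no infinite classes has an $X$-computable majority learner, then $\FrakA\in\Orc{X}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:DNC} and the limit lemma, there is an $X$-computable function $r(L,s)$ that converges for every $L$, with a limit outside $V(L)$ whenever $|V(L)|\leq|L|$. If the majority learner outputs $L$ on $\C[s]$, conjecture $g(L,r(L,s))$.
\end{proof}

We can now show that several ways of being almost learnable coincide. By Theorem~\ref{thm:example}, they are strictly weaker than computable learnability.

\begin{thm}\label{thm:char}
For a family $\FrakA$ with no infinite classes, these conditions are equivalent.
\begin{enumerate}
\item $\FrakA\in\Prob{p}$ for some $p>2/3$.
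\item $\FrakA$ has a computable majority learner.
\item $\FrakA\in\Prob{p}$ for every $p<1$.
\item $\FrakA\in\Orc{X}$ for every $X\in\J$.
\item $\FrakA\in\Orc{X}$ for almost every $X$.
\end{enumerate}
\end{thm}

\begin{proof}
$(1)\Rightarrow(2)$: We use the weighted locks of Appendix~\ref{app:weighted}. By Lemma~\ref{lem:weighted}, every copy of a member of $\FrakA$ has a weighted lock $(\bar a,w)$ with $|w|>2/3$. By Lemma~\ref{lem:find}, we can computably converge to one. The incorrect conjectures have weight at most $1-p<|w|/2$. Clearing denominators turns $w$ into a list with a correct majority.

$(2)\Rightarrow(3)$: Fix $l$ with $2^{-l}\leq1-p$. When the current list is $L$, read $r$ from the first $|L|+l$ coin tosses, once they are available, and conjecture $g(L,r)$. For the final list, $r\in V(L)$ has probability at most $1-p$.

The implication $(3)\Rightarrow(1)$ is trivial, $(2)\Rightarrow(4)$ is Lemma~\ref{lem:single}, and $(4)\Rightarrow(5)$ follows from Lemma~\ref{lem:DNC}.

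$(5)\Rightarrow(1)$: For a Turing functional $\Phi$, the set of $X$ such that $\Phi^X$ is a learner for $\FrakA$ is coanalytic, hence measurable. For some $\Phi$ it has positive measure. By the Lebesgue density theorem, it has relative measure above $2/3$ among the extensions of some string $\tau$. Given $\C[s]$ and coin tosses $\rho$, run $\Phi^{\tau\rho}$ for $s$ steps on each of $\C[0],\dots,\C[s]$. Output the value on the longest input for which the computation halts, or $0$ if there is none.
\end{proof}

\subsection{The Complexity of Replacing the Coin}

At probability $2/3$ a second obstacle appears. When two of three learners have converged, one may need to know whether to wait for the third.

\begin{thm}\label{thm:high}
There is a family $\FrakH\in\Team{2,3}\cap\Prob{2/3}$ with no infinite classes such that $\FrakH\in\Orc{X}$ implies $X'\geq_T\zjj$.
\end{thm}

\begin{proof}
Let $U$ be a $\Sigma^0_2$-complete set, and let $S_e=\set{2e+5}\cup\set{2,4,6,\dots}$. For $i\in\set{1,3}$, put $S_e^i=S_e\cup\set{i}$ if $e\in U$, and $S^i_e=S_e$ otherwise. Let $\FrakH$ consist of all $\E(S^i_e)$.

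For $i\in\set{1,3}$, the learner $M_i$ finds $e$ in the limit from the least element whose class has odd size at least $5$. It outputs the conjecture for $\E(S^i_e)$ given by Lemma~\ref{lem:ES}. A third learner looks for the least element whose class currently has a size $i\in\set{1,3}$, and imitates $M_i$. If $e\notin U$, both $M_1$ and $M_3$ succeed. If $e\in U$, one of them succeeds, and so does the third learner. Thus $\FrakH\in\Team{2,3}$. A probabilistic learner can pick a team member uniformly, using the first pair of tosses that differs from $11$. So $\FrakH\in\Prob{2/3}$.

Let $M$ be an $X$-computable learner for $\FrakH$. If $e\notin U$, then some $S_e$-structure locks $M$, by Lemma~\ref{lem:lock}. If $e\in U$, then no $S_e$-structure $F$ locks $M$, since $M(F)$ would be correct for both $\E(S^1_e)$ and $\E(S^3_e)$. So the complement of $U$ is c.e.\ in $X'$. As $U$ is c.e.\ in $X'$ too, $U\leq_T X'$.
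\end{proof}

\begin{thm}\label{thm:price}
Let $X$ be an oracle and $0<p\leq1$. For families with no infinite classes, the inclusion $\Prob{p}\subseteq\Orc{X}$
\begin{enumerate}
\item always holds, if $p=1$;
\item holds exactly when $X\in\J$, if $2/3<p<1$;
\item holds exactly when $X\in\J$ and $X'\geq_T\zjj$, if $1/2<p\leq2/3$;
\item never holds, if $p\leq1/2$.
\end{enumerate}
\end{thm}

\begin{proof}
For (1), use Lemmas~\ref{lem:weighted} and~\ref{lem:find} to converge computably to a weighted lock of positive weight. Every conjecture to which it gives positive weight is correct. Item (2) follows from Theorems~\ref{thm:example} and~\ref{thm:char}. For (4), take $\E(\set{5})$ and the structure obtained from it by adding one class of size $2$. No learner learns both~\cite[Example~1.3]{FKS}, but a blind guess succeeds with probability $1/2$.

In (3), the two conditions are necessary by Theorems~\ref{thm:example} and~\ref{thm:high}. For sufficiency, let $X'\geq_T\zjj$, and fix a probabilistic learner witnessing $\FrakA\in\Prob{p}$. By Lemma~\ref{lem:single}, it is enough to find an $X$-computable majority learner. Let $\nu$ be as in Appendix~\ref{app:weighted}, and fix a rational $\delta$ with $0<\delta<p-1/2$. Let $Q$ be the set of weight functions $w$ such that
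\[
\sum\set{w(b):\nu(\M_b)\leq|w|+\delta}>1/2.
\]
The condition on $b$ is $\Pi^0_2$, so $Q\leq_T\zjj\leq_T X'$.

Let $\C$ be a copy of a member of $\FrakA$. It has a weighted lock $(\bar a,w)$ with $|w|>\nu(\C)-\delta$. By Lemma~\ref{lem:weighted}, the correct conjectures have weight at least $p-\delta>1/2$. Each of them satisfies $\nu(\M_b)=\nu(\C)$, so $w\in Q$.

Conversely, let $(\bar a,w)$ be any weighted lock in $\C$ with $w\in Q$. The incorrect conjectures have weight at most $1-p<1/2$. So some correct $b$ satisfies $\nu(\M_b)\leq|w|+\delta$, that is, $\nu(\C)-|w|\leq\delta$. By Lemma~\ref{lem:weighted} again, the correct conjectures have weight at least $p-\delta>1/2\geq|w|/2$. Lemma~\ref{lem:find} now gives the majority learner.
\end{proof}

The proof of Theorem~\ref{thm:amalgam} needs the classes of a correct entry to stop growing. We do not know what happens without this assumption.

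\begin{question}
Suppose that at most $k$ of $n>2k$ given conjectures are incorrect for a structure that may have infinite classes. Can one compute infinitely many conjectures of which at most $k$ are incorrect?
\end{question}

\section{Comparing Teams}

\begin{lemma}\label{lem:oldest}
From the outputs of $n$ learners, and from $k<n$, one can compute a sequence of lists of length $n-k$ with the following property. On every structure on which at most $k$ of the learners fail, the sequence converges to a list with at most $k$ incorrect entries.
\end{lemma}

\begin{proof}
This is the selection used for languages in~\cite{JS96}. List the current conjectures of the $n-k$ learners whose latest mind changes are the earliest, breaking ties by position. At least $n-k$ learners converge, and the time of the latest mind change of any other learner tends to infinity. So the selection settles on $n-k$ converging learners, and at most $k$ of them fail.
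\end{proof}

\begin{thm}\label{thm:teams}
Let $1\leq m\leq n$ and $1\leq m'\leq n'$. For families with no infinite classes, the following hold.
\begin{enumerate}
\item If $m/n>2/3$, then
\[
\Team{m,n}\subseteq\Team{m',n'}\ \Leftrightarrow\ n-m\leq n'-m'.
\]
\item If $m/n\leq2/3<m'/n'$, then $\Team{m,n}\not\subseteq\Team{m',n'}$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $k=n-m$, so that $m>2k$. If $k>n'-m'$, then $\FrakD_k$ refutes the inclusion. Suppose that $k\leq n'-m'$. Given a team, Lemma~\ref{lem:oldest} provides lists $L$ of length $m$ that converge to one with at most $k$ incorrect entries. For $r<n'$, let the $r$-th new learner conjecture $g(L,k,r)$ for the current $L$. By Theorem~\ref{thm:amalgam}, at most $k$ of the new learners fail.

(2) Divide $n$ learners into three groups of size at most $\lceil n/3\rceil$, and let each group imitate one member of the team for $\FrakH$. At least $\lfloor2n/3\rfloor\geq m$ of them succeed, so $\FrakH\in\Team{m,n}$. If $\FrakH\in\Team{m',n'}$, then $\FrakH$ has a computable majority learner, by Lemma~\ref{lem:oldest}. Theorems~\ref{thm:char} and~\ref{thm:high} then give $X'\geq_T\zjj$ for almost every $X$. This is false: by theorems of Sacks, almost every $X$ satisfies $X'\equiv_T X\oplus\zj$ and $X\oplus\zj\not\geq_T\zjj$ (see~\cite[Chapter~8]{DH}).
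\end{proof}

By (2), the bound $2/3$ in (1) cannot be lowered. We can also answer our opening question relative to every oracle.

\begin{corollary}\label{cor:four}
An oracle $X$ belongs to $\J$ if and only if the following holds for all families $\FrakB_0,\dots,\FrakB_3$ with no infinite classes: if the union of any three is in $\Orc{X}$, then so is the union of all four.
\end{corollary}

\begin{proof}
If $X\in\J$, apply Lemma~\ref{lem:oldest} with $k=1$ to the four learners, and then use Lemma~\ref{lem:single}. If $X\notin\J$, use Corollary~\ref{cor:unions} and Theorem~\ref{thm:example}(3).
\end{proof}

\section{Consequences for Language Learning}

A learner \emph{$\TxtEx$-learns} a class of c.e.\ languages if, on every enumeration of a language in the class, it converges to a c.e.\ index of that language. Let $\Theta$ be a map that assigns a set of c.e.\ languages to each computably presentable structure with no infinite classes. We put no restriction on the size of these sets or on the complexity of the map. Write $\Theta(\FrakA)=\bigcup_{\A\in\FrakA}\Theta(\A)$.

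\begin{thm}\label{thm:languages}
Let $X\notin\J$; for instance, let $X$ be computable or let $X=\zj$. There is no $\Theta$ such that, for all families $\FrakA$ with no infinite classes, $\FrakA\in\Orc{X}$ holds exactly when some $X$-computable learner $\TxtEx$-learns $\Theta(\FrakA)$.
\end{thm}

\begin{proof}
Suppose that $\Theta$ is such a map. Split $\FrakD_1$ into four parts as in Corollary~\ref{cor:unions}. The image of each union of three parts has an $X$-computable $\TxtEx$-learner. Every language in $\Theta(\FrakD_1)$ is learned by at least three of these four learners. On an enumeration of such a language, the selection from Lemma~\ref{lem:oldest} converges to three indices, at least two of which are correct. The words enumerated by at least two of the three indices form exactly the target language, and an index of this set can be computed. So $\Theta(\FrakD_1)$ has an $X$-computable $\TxtEx$-learner. Then $\FrakD_1\in\Orc{X}$, contrary to Theorem~\ref{thm:example}(3).
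\end{proof}

The restriction on the learners is essential, both here and in Corollary~\ref{cor:unions}. By~\cite[Theorem~3.1]{BFS}, a family has an unrestricted learner if and only if each member satisfies an infinitary $\Sigma_2$ sentence that fails in all nonisomorphic members. Such sentences are closed under finite conjunction. So a finite union of families is learnable whenever the unions of two of them are.

The same criterion gives a map $\Theta$ for unrestricted learners.\footnote{We give an argument because the map in~\cite[Theorem~5.2]{FKS} depends on a listing of the class sizes, and not every listing works. The listings $1,3,1,3,\dots$ and $2,1,3,1,3,\dots$ yield pairwise incomparable languages, although no learner learns both structures.} Let $\A_0,\A_1,\dots$ list the relevant isomorphism types without repetition. Let $\theta_{i,s}$ say that some tuple satisfies all universal formulas true of $(0,\dots,s)$ in $\A_i$. These sentences get stronger as $s$ grows, and every infinitary $\Sigma_2$ sentence true in $\A_i$ follows from one of them. Let $\Theta(\A_j)$ consist of $\set{j}\times\omega$ and of all $\set{i}\times\set{0,\dots,s}$ with $i\neq j$ and $\A_j\models\theta_{i,s}$. Then $\FrakA$ is unlearnable exactly when $\Theta(\FrakA)$ contains some $\set{i}\times\omega$ together with infinitely many of its initial segments. By the tell-tale criterion of Angluin~\cite{Angluin}, this happens exactly when $\Theta(\FrakA)$ has no $\TxtEx$-learner.

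\appendix

\section{Locking Arguments}

\subsection{Locking a Team}

Let $F$ be a finite structure. A finite structure $G$ \emph{freely extends} $F$ if $F$ is an initial segment of $G$ and every class of $F$ is a whole class of $G$. We say that $F$ \emph{locks} a learner $M$ if $M(G)=M(F)$ for every $G$ that freely extends $F$. In that case every such $G$ locks $M$ as well. An \emph{$S$-structure} is a finite structure all of whose class sizes lie in $S$.

\begin{lemma}\label{lem:lock}
Let $S$ be an infinite set of positive integers.
\begin{enumerate}
\item Given finitely many learners, let $F$ be an $S$-structure that locks as many of them as possible. Then there is a copy of $\E(S)$ on which each learner $M$ locked by $F$ converges to $M(F)$ and all the other given learners diverge.
\item If $M$ learns $\E(S)$, then some $S$-structure locks $M$. For every such $F$, the conjecture $M(F)$ is correct for $\E(S)$.
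\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix a sequence in $S$ in which each element of $S$ occurs infinitely often. We build $S$-structures $F=F_0,F_1,\dots$, each freely extending the one before. By maximality, all of them lock the same learners. At step $i$, take the next unlocked learner $M$ in cyclic order, and choose $G$ freely extending $F_i$ with $M(G)\neq M(F_i)$. If all learners are locked, let $G=F_i$. To obtain $F_{i+1}$, enlarge the classes of $G$ outside $F_i$ to sizes in $S$, and add a class whose size is the $i$-th term of the fixed sequence. The union of the $F_i$ is a copy of $\E(S)$. On it, the unlocked learners change their minds infinitely often, and the locked ones never do so after $F$.

(2) Apply (1) to the single learner $M$.
\end{proof}

\subsection{Locking a Probabilistic Learner}\label{app:weighted}

Fix a probabilistic learner $M$, and let $\C$ be any structure. Tuples are finite and have distinct entries, and $\bar a\subseteq\bar c$ means that $\bar a$ is an initial segment of $\bar c$. Let $\C_{\bar c}$ be the finite structure in which $i$ and $j$ are equivalent when $c_i$ and $c_j$ are equivalent in $\C$. For $\bar a\subseteq\bar c$, let $\pi(\bar a,\bar c,b)$ be the probability that $M$ outputs $b$ on $\C_{\bar c}[s]$ for all $s$ with $|\bar a|\leq s\leq|\bar c|$. This rational number can be computed from $\C_{\bar c}$, $|\bar a|$ and $b$. Put
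\[
\beta(\bar a,b)=\inf_{\bar c\supseteq\bar a}\pi(\bar a,\bar c,b).
\]
Extending $\bar c$ cannot increase $\pi(\bar a,\bar c,b)$, and extending $\bar a$ cannot decrease $\beta(\bar a,b)$. Also $\sum_b\beta(\bar a,b)\leq1$.

\begin{definition}
A \emph{weight function} is a function $w$ from conjectures to nonnegative rationals with finite support; we write $|w|=\sum_b w(b)$. A \emph{weighted lock} in $\C$ is a pair $(\bar a,w)$ with $w(b)\leq\beta(\bar a,b)$ for all $b$. We let $\nu(\C)$ be the supremum of $|w|$ over all weighted locks in $\C$.
\end{definition}

Equivalently, $\nu(\C)=\sup_{\bar a}\sum_b\beta(\bar a,b)$. This number depends only on the isomorphism type of $\C$. Being a weighted lock is $\Pi^0_1$ in $\C$. Hence, for rational $x$, the relation $\nu(\M_b)\leq x$ is $\Pi^0_2$.

\begin{lemma}\label{lem:weighted}
Suppose that $M$ succeeds with probability at least $p$ on every copy of $\C$. Then $\nu(\C)\geq p$. In every weighted lock $(\bar a,w)$ in $\C$, the incorrect conjectures have total weight at most $1-p$, and the correct ones have total weight at least $p-(\nu(\C)-|w|)$.
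\end{lemma}

\begin{proof}
Let $(\bar a,w)$ be a weighted lock; one exists, since we may take $w=0$. Let $b_0,b_1,\dots$ list every conjecture infinitely often. Choose tuples $\bar a=\bar a_0\subseteq\bar a_1\subseteq\cdots$ such that $i$ occurs in $\bar a_{i+1}$ and
\[
\pi(\bar a_i,\bar a_{i+1},b_i)<\beta(\bar a_i,b_i)+2^{-i}.
\]
The union $\C^*$ of the $\C_{\bar a_i}$ is a copy of $\C$. Let $P(b)$ be the probability that $M$ converges to $b$ on $\C^*$. Let $P_i(b)$ be the probability that $M$ outputs $b$ on $\C^*[s]$ for all $s\geq|\bar a_i|$. Then $P_i(b)$ increases to $P(b)$, and
\[
\beta(\bar a_i,b)\leq P_i(b)\leq\pi(\bar a_i,\bar a_{i+1},b).
\]
Considering those $i$ with $b_i=b$, we see that $\beta(\bar a_i,b)$ also increases to $P(b)$. Therefore $w(b)\leq P(b)$ for all $b$, and $\sum_bP(b)\leq\nu(\C)$ by monotone convergence.

The correct conjectures have $P$-mass at least $p$, so the incorrect ones have $P$-mass at most $1-p$. The first two assertions follow. The third follows from $\sum_b(P(b)-w(b))\leq\nu(\C)-|w|$, in which every term is nonnegative.
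\end{proof}

\begin{lemma}\label{lem:find}
Let $Q\leq_T X'$ be a set of weight functions. There is an $X$-computable function on finite structures that converges to a weighted lock $(\bar a,w)$ with $w\in Q$ on every $\C$ that has such a lock.
\end{lemma}

\begin{proof}
Fix an $X$-computable approximation $(Q_s)$ to $Q$. On $\C[s]$, consider the pairs $(\bar a,w)$ with code at most $s$ such that $w\in Q_s$, the tuple $\bar a$ lies in $\C[s]$, and $w(b)\leq\pi(\bar a,\bar c,b)$ for all $b$ and all $\bar c\supseteq\bar a$ lying in $\C[s]$. Output the one with the least code, or a default value if there is none. Every weighted lock with $w\in Q$ passes this test at almost all stages, and every other pair fails it at almost all stages.
\end{proof}

\end{document}
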